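\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,enumerate}

\newcommand{\bs}{\boldsymbol}
\newcommand{\bx}{\bs x}
\newcommand{\bz}{\bs z}
\newcommand{\by}{\bs y}
\newcommand{\bu}{\bs u}
\newcommand{\bw}{\bs w}
\newcommand{\bxi}{\bs\xi}
\newcommand{\beps}{\bs\epsilon}
\newcommand{\bpsi}{\bs\psi}
\newcommand{\ddt}{\frac{\mathrm d}{\mathrm dt}}
\newcommand{\dtau}{\,\mathrm d\tau}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newenvironment{pf}{\par\noindent\textbf{Proof.} }{\hfill$\Box$\par\medskip}

\title{A direct convergence proof for the impulsive dissipativity-based observer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the theorem of Schaum, Feketa, Meurer and Moreno on the exponential convergence of an impulsive observer with exact, irregularly sampled measurements. Under their conditions on dissipativity, correction gain and maximum sampling interval, their convergence rate follows from one application of Gronwall's inequality to the squared error norm on a single sampling interval. No comparison system, clock or Lyapunov function for the interconnection is constructed. For bounded measurement errors and a minimum sampling interval, the same estimate gives input-to-state stability (ISS) with an explicit linear gain. An example shows that the rate can be attained, and that the particular error ball claimed in the original paper for uncertain measurements is in general neither invariant nor attractive.
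\end{abstract}

\noindent\textbf{keywords}
Impulsive observers, sampled measurements, dissipativity, Gronwall's inequality, input-to-state stability

\section{Introduction}

Observers that simulate the plant between samples and reset the estimate at each measurement are a well-established tool for sampled-data state estimation. If only the measured coordinates are reset, their analysis meets a basic obstacle: the flow may increase the measured error, while the reset leaves the unmeasured error unchanged. Schaum, Feketa, Meurer and Moreno \cite{SFMM} treat this situation by dissipativity methods \cite{Willems}. Their main result, \cite[Theorem~1]{SFMM}, gives exponential convergence for exact measurements, provided that the unmeasured part is sufficiently dissipative and the samples are sufficiently frequent. Its proof bounds the measured error by three successive majorants, two of them defined by auxiliary differential equations, and builds a composite Lyapunov function from the last one.

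No other proof of that theorem is known to the present author, but two general methods apply to problems of this kind. The first lets the Lyapunov function depend on the sampling times. Discontinuous and hybrid Lyapunov functions are used for impulsive observers in \cite{ChenLiLu,Etienne}, and auxiliary clocks are combined with small-gain theorems in \cite{LNT,MYL}. The second estimates the transition matrix of a linear impulsive system across many jumps and treats the remaining terms by variation of constants, see e.g.\ \cite{YangXu,MAH}. It is applied to impulses acting on part of the state in \cite{ChenLuChen}, which is the closest work in method.

The present note shows that the theorem of \cite{SFMM} needs none of these constructions. Its sampling condition says that, over one sampling interval, the growth of the measured error is dominated by a decaying exponential with overshoot $\beta$, where $1/\beta$ is the factor gained at a reset. The estimates for the two parts of the error then share one kernel and can be added. Gronwall's inequality removes the coupling, and the reset cancels the overshoot.

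The observer, the hypotheses, the subsystem dissipation inequalities and the integration of the first of them are due to \cite{SFMM}. Absorbing a coupling by Gronwall's inequality is classical \cite{Bellman}, and trading growth for an overshoot is familiar from transition matrix bounds as in \cite{YangXu}. The contribution is the reduction of the theorem, with unchanged constants, to one such step. The second theorem of \cite{SFMM}, on measurement uncertainty, is also considered. Its ISS assertion is proved, whereas its quantitative assertion is false as printed and is replaced by a different bound.

\section{Problem formulation}

\subsection{Observation problem}

The plant and its measurements are
\begin{align}\label{system}
 \dot\bx=A\bx+\bpsi(\bx),\qquad \by_k=C\bx(t_k)+\bw_k,\quad k\geq1,
\end{align}
where $\bx(t)\in\mathbb R^n$, the map $\bpsi$ is Lipschitz continuous, and $C\in\mathbb R^{m\times n}$ has rank $m<n$. The instants $0=t_0<t_1<\cdots$ tend to infinity. Vector norms are Euclidean, matrix norms are the induced ones, and $\|\bw\|_\infty=\sup_k\|\bw_k\|$. The estimation error should decay exponentially if $\bw=\bs0$. Otherwise it should be ISS, i.e.\ bounded by a $\mathcal{KL}$ function of the initial error and time plus a $\mathcal K$ function of $\|\bw\|_\infty$.

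\subsection{Dissipativity and Gronwall's inequality}

A triple $(Q,S,R)$ with symmetric $Q$ and $R$ defines the supply rate
\begin{align*}
 \omega(\bu,\bxi)=\bu^\intercal Q\bu+2\bu^\intercal S\bxi+\bxi^\intercal R\bxi .
\end{align*}
A static map $\bxi\mapsto\bu$ is $(Q,S,R)$-dissipative if $\omega\geq0$ on its graph. The system $\dot\bxi=F\bxi+\bu$ with output $\bxi$ is denoted by $\Sigma(F,I,I)$. With the storage function $\|\bxi\|^2$ used in \cite{SFMM}, it is $(-R,-S^\intercal,-Q)$-strictly state dissipative with rate $\kappa$ if
\begin{align}\label{ssd}
 2\bxi^\intercal(F\bxi+\bu)+\omega(\bu,\bxi)\leq-\kappa\|\bxi\|^2\qquad\text{for all }\bxi,\bu.
\end{align}

Gronwall's inequality \cite{Bellman} is needed only with constant coefficients $c,\ell\geq0$. If $f$ is bounded and continuous on $(a,b]$ and satisfies $f(t)\leq c+\ell\int_a^tf(\tau)\dtau$ there, then $f(t)\leq ce^{\ell(t-a)}$. Indeed, the right-hand side $G$ of the hypothesis obeys $\dot G\leq\ell G$ and $G(a)=c$.

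\section{Analysis of the impulsive observer}

Complete $C$ by further rows to an invertible matrix $P$. Then $\bz=P\bx$ consists of the measured part $\bz_o=C\bx$ and an unmeasured part $\bz_n$. Put
\begin{align*}
 \bar A=PAP^{-1}=\begin{bmatrix}\bar A_o&\bar A_{on}\\ \bar A_{no}&\bar A_n\end{bmatrix},\qquad
 \bar\bpsi(\bz)=P\bpsi(P^{-1}\bz).
\end{align*}
The observer of \cite{SFMM} follows $\dot{\hat\bz}=\bar A\hat\bz+\bar\bpsi(\hat\bz)$ between samples, and at $t_k$, $k\geq1$, replaces $\hat\bz_o$ by $\hat\bz_o-L(\hat\bz_o-\by_k)$. With $\tilde\bpsi=\bar\bpsi(\bz+\beps)-\bar\bpsi(\bz)$, the error $\beps=\hat\bz-\bz$ satisfies
\begin{align}\label{flow}
 \dot\beps_o=\bar A_o\beps_o+\tilde\bpsi_o+\bar A_{on}\beps_n,\qquad
 \dot\beps_n=\bar A_n\beps_n+\tilde\bpsi_n+\bar A_{no}\beps_o
\end{align}
between samples. The part $\beps_n$ is continuous, while $\beps_o$ is left-continuous with right limits
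\begin{align}\label{jump}
 \beps_o^+(t_k)=(I-L)\beps_o(t_k)+L\bw_k,\quad k\geq1,\qquad \beps_o^+(t_0)=\beps_o(0).
\end{align}

The following assumption collects the hypotheses of \cite[Assumptions~1 and~2, Lemmas~1 and~2]{SFMM} and the condition imposed there on the gain.

\begin{assumption}\label{ass}
There are triples $(Q_i,S_i,R_i)$ with supply rates $\omega_i$, $i\in\{o,n\}$, and constants $\kappa_n,\varpi_o>0$ and $\gamma\in(0,1)$ such that:
\begin{enumerate}[(a)]
 \item $\omega_i(\tilde\bpsi_i,\beps_i)\geq0$ for $i\in\{o,n\}$, all $\beps$ and all $\bz$ on the plant trajectory;
 \item $\Sigma(\bar A_n,I,I)$ is $(-R_n,-S_n^\intercal,-Q_n)$-strictly state dissipative with rate $\kappa_n$;
 \item $Q_o\prec0$ and $M_o:=\bar A_o+\bar A_o^\intercal+R_o-(I+S_o^\intercal)Q_o^{-1}(I+S_o)\preceq\varpi_oI$;
 \item $\|I-L\|\leq1-\gamma$.
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:gain}
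In \cite{SFMM} the gain $L$ is diagonal and $1-\gamma$ is called the maximum eigenvalue of $I-L$. This has to be read as the maximum in modulus, which gives (d). The jump estimate stated there is equivalent to (d), and the theorem fails under the other reading, see Section~\ref{sec:example}.
\end{remark}

Throughout, let
\begin{align*}
 \lambda_{on}=\|\bar A_{on}\|,\qquad\lambda_{no}=\|\bar A_{no}\|,\qquad\beta=(1-\gamma)^{-2}>1.
\end{align*}
Conditions (a)--(c) enter only through two scalar inequalities.

\begin{lemma}\label{lem}
Under Assumption~\ref{ass}, between samples it holds that
\begin{align}\label{rates}
 \ddt\|\beps_o\|^2\leq\varpi_o\|\beps_o\|^2+\lambda_{on}\|\beps\|^2,\qquad
 \ddt\|\beps_n\|^2\leq-\kappa_n\|\beps_n\|^2+\lambda_{no}\|\beps\|^2.
\end{align}
\end{lemma}
\begin{pf}
Completing the square with $\bs v=\tilde\bpsi_o+Q_o^{-1}(I+S_o)\beps_o$ in the first line, and using \eqref{ssd} in the second, gives
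\begin{align*}
 2\beps_o^\intercal(\bar A_o\beps_o+\tilde\bpsi_o)+\omega_o(\tilde\bpsi_o,\beps_o)
   &=\beps_o^\intercal M_o\beps_o+\bs v^\intercal Q_o\bs v\leq\varpi_o\|\beps_o\|^2,\\
 2\beps_n^\intercal(\bar A_n\beps_n+\tilde\bpsi_n)+\omega_n(\tilde\bpsi_n,\beps_n)
   &\leq-\kappa_n\|\beps_n\|^2.
\end{align*}
By (a) the terms $\omega_i$ can be dropped. The coupling terms in \eqref{flow} contribute $2\beps_i^\intercal\bar A_{ij}\beps_j\leq2\lambda_{ij}\|\beps_o\|\,\|\beps_n\|\leq\lambda_{ij}\|\beps\|^2$ for $i\neq j$.
\end{pf}

\subsection{Convergence for exact measurements}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, let $\kappa>0$, and put $\mu=\kappa+\lambda_{no}+\beta\lambda_{on}$. Suppose that
\begin{align}\label{cond}
 \kappa_n\geq\mu,\qquad t_{k+1}-t_k\leq T_{max}:=\frac{\ln\beta}{\varpi_o+\mu}\quad\text{for all }k\geq0.
\end{align}
If $\bw=\bs0$, then the observer converges exponentially:
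\begin{subequations}
\begin{align}
 \|\beps(t)\|^2&\leq e^{-\kappa(t-t_k)}\|\beps(t_k)\|^2,&&t\geq t_k,\ k\geq1,\label{resA}\\
 \|\beps(t)\|^2&\leq\beta e^{-\kappa t}\|\beps(0)\|^2,&&t\geq0.\label{resB}
\end{align}
\end{subequations}
\end{theorem}
\begin{pf}
By \eqref{cond}, $e^{\varpi_os}\leq\beta e^{-\mu s}$ and $e^{-\kappa_ns}\leq e^{-\mu s}$ for $0\leq s\leq T_{max}$. Hence, for $k\geq0$ and $t\in(t_k,t_{k+1}]$, variation of constants in \eqref{rates} yields
\begin{align*}
 \|\beps_o(t)\|^2&\leq\beta e^{-\mu(t-t_k)}\|\beps_o^+(t_k)\|^2
     +\beta\lambda_{on}\int_{t_k}^te^{-\mu(t-\tau)}\|\beps(\tau)\|^2\dtau,\\
 \|\beps_n(t)\|^2&\leq e^{-\mu(t-t_k)}\|\beps_n(t_k)\|^2
     +\lambda_{no}\int_{t_k}^te^{-\mu(t-\tau)}\|\beps(\tau)\|^2\dtau.
\end{align*}
Add the two lines and apply Gronwall's inequality to $e^{\mu(t-t_k)}\|\beps(t)\|^2$. Since $\beta\lambda_{on}+\lambda_{no}=\mu-\kappa$, the result is
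\begin{align}\label{key}
 \|\beps(t)\|^2\leq e^{-\kappa(t-t_k)}\left(\beta\|\beps_o^+(t_k)\|^2+\|\beps_n(t_k)\|^2\right),
 \qquad t\in(t_k,t_{k+1}].
\end{align}
For $k\geq1$ the bracket is at most $\|\beps(t_k)\|^2$, by \eqref{jump} with $\bw_k=\bs0$ and (d). For $k=0$ it is at most $\beta\|\beps(0)\|^2$. Chaining consecutive intervals gives \eqref{resA} and \eqref{resB}.
\end{pf}

\begin{remark}\label{rem:strength}
Theorem~\ref{thm:main} contains \cite[Theorem~1]{SFMM}. That theorem requires $\kappa_n>\mu$ and $\kappa_o>\mu$, where $\kappa_o=(\ln\beta)/T-\varpi_o$ and $T$ is the largest sampling interval. The inequality $\kappa_o>\mu$ is equivalent to $T<T_{max}$, so \eqref{cond} holds. The rate $\kappa$ for the squared error is the one obtained there. In addition, equality is allowed in \eqref{cond} and $L$ need not be diagonal. The error $P^{-1}\beps$ in the original coordinates decays at the same rate.
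\end{remark}

\begin{remark}
The proof replaces the majorants $s_{o,k}$, $\sigma_{o,k}$, $\sigma_o$ of \cite{SFMM}, their coefficients $\kappa_{o,k}$ and $\beta_k(t)$, the comparisons between them, and the analysis of the composite storage function. The clock method mentioned in the introduction can also be tailored to give \eqref{key}, by weighting $\|\beps_o\|^2$ with $\beta e^{-(\varpi_o+\mu)(t-t_k)}$. That calculation is short as well, but the weighted function has to be found first, and then its bounds, derivative and resets have to be verified. Above, only the norm of the error is estimated.
\end{remark}

\subsection{Convergence for uncertain measurements}

The derivation of \eqref{key} involves no jump, so that it remains valid for every $\bw$. The minimum sampling interval below is the one of \cite[Theorem~2]{SFMM}.

\begin{theorem}\label{thm:iss}
Let Assumption~\ref{ass} and \eqref{cond} hold with some $\kappa>0$, let $\alpha>\gamma$, and suppose that
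\begin{align*}
 t_{k+1}-t_k\geq T_{min}:=\frac1\kappa\ln\frac{\alpha}{\alpha-\gamma}\quad\text{for all }k\geq1.
\end{align*}
Then the error is ISS: for every bounded $\bw$ and all $t\geq0$,
\begin{align}\label{iss}
 \|\beps(t)\|\leq\sqrt\beta\,e^{-\kappa t/2}\|\beps(0)\|+g\|\bw\|_\infty,
 \qquad g=\frac{2\alpha\|L\|}{\gamma(1-\gamma)}.
\end{align}
\end{theorem}
\begin{pf}
The bracket in \eqref{key} is the squared norm of $(\sqrt\beta\,\beps_o^+(t_k),\beps_n(t_k))$. For $k\geq1$ this norm is at most $\|\beps(t_k)\|+\sqrt\beta\,\|L\|\,\|\bw\|_\infty$, by \eqref{jump}, (d) and the triangle inequality. Taking square roots in \eqref{key} and chaining the intervals gives
\begin{align*}
 \|\beps(t)\|\leq\sqrt\beta\,e^{-\kappa t/2}\|\beps(0)\|
   +\sqrt\beta\,\|L\|\,\|\bw\|_\infty\sum_{0<t_k<t}e^{-\kappa(t-t_k)/2}.
\end{align*}
With $q=e^{-\kappa T_{min}/2}$ the sum is at most $1/(1-q)\leq2/(1-q^2)=2\alpha/\gamma$.
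\end{pf}

Besides ISS, \cite[Theorem~2]{SFMM} asserts that the gain is $\alpha$ and that the ball
\begin{align*}
 \mathcal B=\big\{\beps\;:\;\|\beps\|\leq\sqrt{\alpha\|\bw\|_\infty}\big\}
\end{align*}
is attractive and positively invariant. By \eqref{iss}, the distance from $\beps(t)$ to $\mathcal B$ does tend to zero if $\|\bw\|_\infty\leq\alpha/g^2$. In general these assertions fail, as the next section shows. The argument in \cite{SFMM} lets a bound on the squared error jump by at most $\gamma\|\bw_k\|$, which does not follow from \eqref{jump}.

\section{Illustrative example}\label{sec:example}

Take $P=I$, $L=1/2$ and
\begin{align}\label{example}
 \dot x_1=ax_1,\qquad\dot x_2=-x_2,\qquad y_k=x_1(t_k)+w_k.
\end{align}
Assumption~\ref{ass} holds with $Q_i=S_i=-1$, $R_i=0$, $\kappa_n=2$, $\gamma=1/2$ and any positive $\varpi_o\geq M_o=2a$. Here $\beta=4$ and $\lambda_{on}=\lambda_{no}=0$. Choose $\kappa=1$, so that $\mu=1$.

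First let $a>0$, $\varpi_o=2a$, $t_k=kT_{max}$, $w_k=0$ and $\epsilon_n(0)=0$. For $k\geq1$ one has
\begin{align*}
 \|\beps(t_{k+1})\|^2=\tfrac14e^{2aT_{max}}\|\beps(t_k)\|^2=e^{-\kappa T_{max}}\|\beps(t_k)\|^2.
\end{align*}
Thus the rate in Theorem~\ref{thm:main} is attained.

Next let $a=0$, $\varpi_o=0.1$, $\alpha=3/4$ and $t_k=1.2\,k$. Then
\begin{align*}
 T_{min}=\ln3<1.2<\frac{\ln4}{1.1}=T_{max},
\end{align*}
and all hypotheses of \cite[Theorem~2]{SFMM} hold, including the strict inequalities. For $w_k=1$ and $\beps(0)=\bs0$ the error is $\epsilon_n=0$ and $\epsilon_o=1-2^{-k}$ on $(t_k,t_{k+1}]$. It starts in $\mathcal B$, leaves $\mathcal B$ at $t_3$ because $(7/8)^2>3/4$, and its norm increases to $1$. Hence $\mathcal B$ is neither invariant nor attractive, and the gain exceeds $\alpha$.

Finally, keep the latter data with $w_k=0$, add a second measured copy of $x_1$, and take $L=\operatorname{diag}(1/2,3)$. The largest eigenvalue of $I-L$ is still $1/2$, but the new error component is multiplied by $-2$ at every sample. This justifies the reading in Remark~\ref{rem:gain}.

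\section{Conclusions}

Under the dissipativity, gain and sampling conditions of \cite{SFMM}, exponential convergence of the impulsive observer for exact measurements follows by adding two integral inequalities on one sampling interval and applying Gronwall's inequality. The admissible sampling intervals and the rate are retained. With a minimum sampling interval, the same estimate yields ISS with the linear gain in \eqref{iss}, which takes the place of the error ball stated in \cite{SFMM}.

\end{document}
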